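# The Longest Step Can Cost Almost $n^2$ Iterations in a Self-Regular Proximity Based IPM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi, Terlaky and Zhang gave an $O(n^2\log\frac n\epsilon)$ iteration bound for an infeasible Interior Point Method (IPM) whose neighborhood limits the ratio of the arithmetic and harmonic means of the complementarity products. Their method leaves the step size partly free. We show that the exponent 2 cannot be lowered when the longest admissible step is taken. For every $\delta>0$ and infinitely many $n$, we construct a linear optimization problem with real data on which the method, run in exact arithmetic from its standard starting point, needs more than $n^{2-\delta}$ iterations to reduce the duality gap by a factor of five. Infeasibility is not the cause. Every iterate after the starting point is feasible, and with shorter steps from the second iteration on, the same problems are solved in $O(n^{2/3}\log\frac n\epsilon)$ iterations.

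**Keywords:** Linear Optimization, Infeasible Interior Point Method, Self-Regular Proximity Function, Longest Step, Lower Bound.

## 1 Introduction

Since the work of Karmarkar [5], IPMs for Linear Optimization (LO) have been compared through the power of $n$ in their iteration bounds. Peng, Roos and Terlaky [6] lowered this power for large-update methods by using Self-Regular (SR) proximities. For one such proximity, Peng and Terlaky [7] designed a feasible method with a dynamic target and an $O(n^{2/3}\log\frac n\epsilon)$ bound. Salahi, Terlaky and Zhang [10] extended it to infeasible starting points, and the bound became $O(n^2\log\frac n\epsilon)$. Other infeasible IPMs need only $O(n\log\frac n\epsilon)$ iterations [8], so one may suspect that the exponent 2 comes from a pessimistic treatment of the residuals.

The algorithm of [10] accepts any step that stays in its neighborhood and slightly decreases the proximity. The customary choice in long-step methods is the longest acceptable step [12]. We ask how many iterations this choice can require. The answer is $n^{2-\delta}$ for every $\delta>0$, even though the residuals vanish after one iteration. The result concerns real data and exact arithmetic.

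The closest lower bound known to us is that of Todd and Ye [11], who showed that a class of long-step methods can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [2] obtained nearly $\sqrt n$ iterations on redundant Klee–Minty cubes. The exponential bound of Allamigeon et al. [1] involves a doubly exponential range of gaps, so it does not determine the power of $n$ in front of the logarithm. Gu and Roos [4] showed that a key estimate in [8] is sharp. We know of no earlier superlinear lower bound for a constant reduction of the gap by a polynomial long-step IPM.

We use the standard pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Products and quotients of vectors are coordinatewise, and $e$ is the all-one vector.

Section 2 states the algorithm. Section 3 studies steps between boundary points of the neighborhood, and Section 4 defines the hard problems. Section 5 gives the tools for building a trajectory backward in time. Section 6 proves the lower bound, and Section 7 concludes. The longer technical proofs are in the Appendix.

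## 2 The Self-Regular Infeasible IPM with Longest Steps

For $x,s>0$ put $w=xs$, and let $\mu_g$ and $\mu_h$ be the arithmetic and harmonic means of the entries of $w$. With $v=\sqrt{w/\mu}$, the proximity of [7, 10] is

$$\Phi(x,s,\mu)=\frac12\|v-v^{-1}\|^2=\frac n2\Big(\frac{\mu_g}{\mu}+\frac{\mu}{\mu_h}-2\Big).$$

Fix $\tau\ge10$ and $\beta\ge1$. Let $r_b=Ax-b$ and $r_c=A^Ty+s-c$, and mark initial values by the superscript 0. The neighborhood $\mathcal N$ consists of the points with $x,s>0$ and

$$\mu_g\le\tau\mu_h,\qquad \|r_b\|\le\beta\|r_b^0\|\,\mu_g/\mu_g^0,\qquad \|r_c\|\le\beta\|r_c^0\|\,\mu_g/\mu_g^0 .$$

The smallest $\mu$ with $\Phi(x,s,\mu)\le(\tau-1)n/2$ is

$$\mu_t=\frac{2\mu_g}{\tau+1+\sqrt{(\tau+1)^2-4\mu_g/\mu_h}}.$$

It equals $\mu_h$ when $\mu_g=\tau\mu_h$. The search direction for a target $\mu$ is the unique solution of

$$A\Delta x=-r_b,\qquad A^T\Delta y+\Delta s=-r_c,\qquad s\Delta x+x\Delta s=\mu^2/w-w. \tag{1}$$

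A step size $\alpha\in(0,1]$ is *admissible* if the new point lies in $\mathcal N$ and

$$\Phi(x+\alpha\Delta x,s+\alpha\Delta s,\mu_t)\le(1-\alpha^*/2)\,\Phi(x,s,\mu_t). \tag{2}$$

In [10], $\alpha^*$ is a small constant times $n^{-2}$. We use only $\alpha^*\le n^{-2}$.

> **Algorithm SR-IIPM with longest steps**
>
> Start from $(x,y,s)=(\zeta e,0,\zeta e)$. While $\max\{x^Ts,\|r_b\|,\|r_c\|\}\ge\epsilon$:
> 1. Put $\mu=\mu_h$ if $\mu_g/\mu_h\ge\tau/2$, and $\mu=\mu_t$ otherwise.
> 2. Solve (1).
> 3. Move by the largest admissible step size.

Suppose that some optimal pair has $\|(x^*,s^*)\|_\infty\le\zeta$. Theorem 6.8 of [10] then bounds the number of iterations by

$$O\big(n^2\log(nt_0/\epsilon)\big),\qquad t_0=\max\{1,\|(r_b^0,r_c^0)\|/\zeta^2\}. \tag{3}$$

Our proofs do not use this bound.

## 3 Properties of Steps Between Boundary Points

We work with self-dual problems, as in [9]. Let $V$ be an $m$-dimensional subspace of $\mathbb R^m\times\mathbb R^m$ on which $x^Ts$ vanishes. Let $z^*=(0,s^*)$ with $s^*\ge0$, and put $\mathcal F=z^*+V$, $n=2m$ and $J(x,s)=(s,x)$. Choose $A$ with orthonormal rows and kernel $V$, and let $b=Az^*$ and $c=Jz^*$.

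Polarization and a dimension count give $V^\perp=JV$. Hence every nonnegative $z\in\mathcal F$ gives a feasible pair $(z,Jz)$ of a primal vector and a dual slack, and $(z^*,Jz^*)$ is optimal. We identify $z=(x,s)$ with this pair. Each of the $m$ products $w_\nu=x_\nu s_\nu$ occurs twice in it, so $\mu_g$ and $\mu_h$ are the means of these $m$ products.

A positive $z\in\mathcal F$ with $\mu_g=\tau\mu_h$ is called a *boundary point*. Since we shall go backward in time, a prime marks the **earlier** of two iterates.

**Lemma 3.1** *Let $z$ be a boundary point, let $z'\in\mathcal F$ be positive, let $n^{-2}\le\alpha\le\frac14$, and put $\mu'=\mu_h(z)/(1-\alpha+\alpha/\tau)$. Suppose that*

$$xs'+x's=(2-\alpha)w'+\alpha\mu'^2/w', \tag{4}$$

$$\mu_h(z')=\mu',\qquad \mu_h\big(\tfrac12(z+z')\big)\ge4\mu'. \tag{5}$$

*Then $z'$ is a boundary point, the longest admissible step from $z'$ has size $\alpha$ and ends at $z$, and the segment $[z',z]$ lies in $\mathcal N$.*

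**Proof:** Put $\kappa=1-\alpha+\alpha/\tau$. Since $z-z'\in V$, the vectors $xs'+x's$ and $w+w'$ have the same sum. Averaging (4) therefore gives

$$\tau\kappa\mu'=\mu_g(z)=(1-\alpha)\mu_g(z')+\alpha\mu'.$$

So $\mu_g(z')=\tau\mu'$, and the target at $z'$ is $\mu'=\mu_t$. By (4), the direction is $(z-z')/\alpha$. The step multiplies both means by $\kappa$, so it decreases $\Phi(\cdot,\mu')$ by

$$\tfrac n2(1-\kappa)(\tau-1/\kappa)\ge\tfrac\alpha2\cdot\tfrac{(\tau-1)n}2 .$$

This proves (2).

Let $z(t)=z'+t(z-z')$ for those $t\ge0$ for which it is positive. The function $f(t)=\sqrt{\mu_h(z(t))/\mu'}$ is concave, because it is a power mean with exponent $-2$ of the concave functions $\sqrt{w_\nu(t)/\mu'}$. The point $z(t)$ lies in $\mathcal N$ exactly when $f(t)\ge f_0(t):=\sqrt{1-(1-\kappa)t}$.

We have $f(0)=1$, $f(\frac12)\ge2$ and $f(1)=f_0(1)\le1$. Thus $f\ge1\ge f_0$ on $[0,\frac12]$. The secant of $f$ through $\frac12$ and $1$ has slope at most $-2$. It lies below $f$ on $[\frac12,1]$ and above $f$ beyond $1$, which forces $t<\frac32$. On $[0,\frac32]$ the slope of $f_0$ exceeds $-1$. Hence $z(t)\in\mathcal N$ if and only if $t\le1$. □

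A *scaling* is a map $(x_\nu,s_\nu)\mapsto(\pi_\nu x_\nu,\lambda s_\nu/\pi_\nu)$ with $\lambda,\pi_\nu>0$. It takes $\mathcal F$ to a space of the same kind and preserves the hypotheses of Lemma 3.1. We use it to choose the first iterate.

**Lemma 3.2** *Let $z$ be a boundary point with $\max_\nu w_\nu\le\frac65\mu_g(z)$ and $s^*\le\frac32s$. After a suitable scaling, $\|z^*\|_\infty\le1$, $\mu_g(z)\ge\frac5{24}$, and the first iteration from $(e,0,e)$ is a full step to $z$ along a segment in $\mathcal N$.*

**Proof:** The target at $(e,0,e)$ is the number $\theta\le\frac1{10}$ with $\theta+1/\theta=\tau+1$. Put $\omega=(1+\theta^2)/2$. Choose $\lambda$ so that $\max w_\nu=\omega^2$, and then choose $\pi_\nu$ so that $x_\nu+s_\nu=2\omega$ and $s_\nu\le\omega$. Now $s^*\le\frac32\omega e\le e$, and $g:=\mu_g(z)$ lies in $[\frac56\omega^2,\omega^2]$.

The point $z$ is feasible and $(x-e)+(s-e)=(\theta^2-1)e$, so the full step ends at $z$. Since $\omega^2/\theta=\omega(\tau+1)/2$, we have $2\le g/\theta\le\tau/2$. Hence

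$$\Phi(z,\theta)=\tfrac n2(g/\theta+\tau\theta/g-2)\le n\tau/4,$$

which gives (2).

Along the step, $\mu_g(t)=(1-t)^2+2\omega t(1-t)+gt^2\ge1-t$, so the residual conditions hold. Concavity gives $\tau\mu_h(t)\ge((1-t)\sqrt\tau+t\sqrt g)^2\ge\mu_g(t)$. □

## 4 A Family of Hard Problems

Fix an integer $d\ge8$ and let $R$ be a large integer. Asymptotic notation in the construction refers to $R\to\infty$ and is uniform in everything except $d$ and $\tau$. Put

$$L=d+15,\qquad M=R^L,\qquad m=3d(1+2LM),\qquad U=\sqrt{\tau m},\qquad \Lambda=U\sqrt{2M},$$

$$\eta=R^{-2}\log R,\qquad T=R^{11},\qquad a_*=(4R)^dT .$$

Then $n\asymp\Lambda\asymp R^{d+15}$.

**The core.** The set $I$ of core coordinates consists of the pairs $(j,r)$, with *level* $j\in\{1,\dots,d\}$ and *position* $r\in\mathbb Z/3\mathbb Z$. Define a matrix $N$ by

$$(Nx_I)_{j,r}=x_{j,r}+2(1-\eta)x_{j,r-1}+\frac2R\,P_j,\qquad P_j=\sum_{i\ne j}(x_{i,1}+x_{i,2}).$$

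With $S_j=\sum_rx_{j,r}$ we have

$$x_I^TNx_I=\eta\|x_I\|^2+\sum_j\Big((1-\eta)S_j^2+\frac2RS_jP_j\Big)\ge\Big(\eta-\frac{4d^2}{R^2}\Big)\|x_I\|^2\ge0 .$$

So $x_I^TNx_I=\|Bx_I\|^2$ for a square matrix $B$ of norm $O(1)$.

The core is designed to act as a counter. An active level holds one large variable. Each backward step moves it one position around the cycle and loses a fraction of about $\eta$. Each trip around the cycle can also give the next lower level a large variable, smaller by a factor $R$. This will produce about $\eta^{-d}$ steps.

**The absorber.** Section 3 requires the form $x^Ts$ to vanish on $V$. We cancel $\|Bx_I\|^2$ by a chain of $L$ stages, in the spirit of the finite unitary dilation of a contraction [3].

For each stage $l\in\{1,\dots,L\}$ and each $\nu\in I$, take a group of $2M$ coordinates. Let $u\in\mathbb R^{2M}$ have $M$ entries $1$ and $M$ entries $-1$. The space $\mathcal F$ is parametrized by $x_I$, by vectors $\phi_1,\dots,\phi_L\in\mathbb R^I$, and by one vector $h_{l,\nu}\perp u$ for each group. We set

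$$\phi_0=\phi_L+Bx_I/\Lambda,\qquad s_I=Nx_I+Re+2\Lambda B^T\phi_L, \tag{6}$$

and on the group $(l,\nu)$,

$$x=U\big(h_{l,\nu}+(\phi_l+\phi_{l-1})_\nu u\big),\qquad s=U\big(e+(\phi_l-\phi_{l-1})_\nu u\big).$$

This parametrization is injective and has $m$ parameters. On its linear part, the core contributes $\Lambda^2(\|\phi_0\|^2-\|\phi_L\|^2)$ to $x^Ts$, and stage $l$ contributes $\Lambda^2(\|\phi_l\|^2-\|\phi_{l-1}\|^2)$. These sum to zero. Setting all parameters to zero gives $z^*=(0,s^*)$, with $s^*_\nu=R$ on the core and $s^*_\nu=U$ on the absorber. Thus Section 3 applies.

We use only points with $h_{l,\nu}=X_{l,\nu}e$ for scalars $X_{l,\nu}$.

**The last iterate.** Take $X=e$, $\phi_1=\dots=\phi_L=0$ and $x_{d,0}=a_*$, and give all other core variables a common value $\xi\in(0,1]$. Then $\mu_g=(1+o(1))\tau m$. The ratio $\mu_g/\mu_h$ is $1+o(1)$ at $\xi=1$ and tends to infinity as $\xi\to0$. Some $\xi$ therefore gives a boundary point, which we call $z^0$.

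It has $\mu_h(z^0)=(1+o(1))m$, so every product is at least $\frac12$. Since $s_{d,2}=R+O(1)$, we get $\xi\ge1/(3R)$. From now on, superscripts count backward from $z^0$.

## 5 Preliminary Technical Results

### 5.1 Technical Results I: Controlling the Absorber

For a finite sequence $f=(f^0,\dots,f^K)$ of vectors, put

$$[f]=\Big(\sum_k\|f^k-f^{k-1}\|^2\Big)^{1/2},\qquad \|f\|_*=\max_k\|f^k\|+[f].$$

The next lemma says that the absorber can follow any moderate motion of the core while hardly acting on it.

**Lemma 5.1** *Let $x_I^0,\dots,x_I^K$ start at the core of $z^0$ and satisfy $\|x_I\|_*\le R^{d+13}$. Let $\alpha_1,\dots,\alpha_K\ge0$ have sum at most $R^{-2}$. Put $\mu^0=\mu_h(z^0)$ and $\mu^k=\mu^{k-1}/(1-\alpha_k+\alpha_k/\tau)$. There are unique points $z^1,\dots,z^K\in\mathcal F$ with these core variables and with*

$$|X_{l,\nu}-1|\le1/R,\qquad |\phi_{l,\nu}|\le 1/R\qquad(1\le l\le L,\ \nu\in I), \tag{7}$$

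*such that (4) holds on the absorber for each $(z,z',\alpha,\mu')=(z^{k-1},z^k,\alpha_k,\mu^k)$. They depend continuously on the data and satisfy $\|2\Lambda B^T\phi_L\|_\infty\le1$.*

**Proof:** See Appendix. □

In this situation $\mu^k=(1+o(1))m$, and all absorber variables and slacks equal $(1+o(1))U$. The absorber therefore contributes $1/\tau+o(1)$ to $\sum_\nu1/w_\nu$.

A sequence obtained from Lemma 5.1 is called a *history* if every consecutive pair satisfies all hypotheses of Lemma 3.1. Started at $z^K$, the algorithm then visits $z^{K-1},\dots,z^0$.

### 5.2 Technical Results II: One Trip Around a Cycle

A point is *ready at level $j$*, with *amplitude* $a=x_{j,0}$, if

- **(R1)** $T\le a\le x_{i,0}\le a_*$ for $i\ge j$;
- **(R2)** $R^{-3/2}\le x_{i,r}\le R^{3/4}$ for all $i$ and $r=1,2$;
- **(R3)** $R^{-3/2}\le x_{i,0}\le2a/R^2$ for $i<j$.

**Lemma 5.2** *Suppose that a history with $\|x_I\|_*\le R^{d+12}$ and $\sum\alpha_k\le R^{-3}$ ends at a point that is ready at level $j$ with amplitude $a$. It can be extended by three steps, called a plain round at level $j$. If $j>1$ and $a\ge R^2T$, it can instead be extended by three steps called a charging round. These rounds have the following properties.*

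*(a) Each step has $\alpha\asymp aR/n^2$ and changes $x_I$ by $O(a)$.*

*(b) At the end, $x_{j,0}=(1-(3+o(1))\eta)a$. After a charging round, $x_{j-1,0}=(1+o(1))a/R$, and $x_{j-1,1}$ has changed by a factor in $[\frac1{27},27]$.*

*(c) For $i>j$, the variables $x_{i,0},x_{i,1}$ change by factors in $[\frac1{27},27]$, and the products $w_{i,0},w_{i,1}$ change by factors $1+O\big(a^2/(Rx_{i,0})^2\big)$.*

*(d) Every other core variable is* reset*, meaning that it ends in $[c_1R^{-1},c_2R^{1/2}]$. The positive constants $c_1\le\frac13$ and $c_2\ge1$ depend only on $d$ and $\tau$.*

**Proof:** See Appendix. □

## 6 Complexity Analysis

We build a history from $z^0$ by calling $\mathrm{Run}(d)$, which is defined recursively.

> **Run($j$).** While $x_{j,0}\ge T$:
> - If $j>1$ and $x_{j,0}\ge R^2T$, perform a charging round at level $j$ and then call Run($j-1$).
> - Otherwise perform a plain round at level $j$.

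**Lemma 6.1** *Consider any initial part of this process in which Lemma 5.2 has applied to every round. For each call Run($j$), finished or not, the following hold between rounds.*

*(i) During each nested call Run($j-1$), $x_{j,0}$ changes by a factor $1+o(\eta)$ and $x_{j,1}$ by a factor $1+o(1)$. Each complete pass of the loop multiplies $x_{j,0}$ by a number in $[1-4\eta,1-2\eta]$.*

*(ii) If the call begins with amplitude $a$, the squared amplitudes of all its rounds, nested ones included, sum to at most $a^2/\eta$.*

**Proof:** We use induction on $j$. For $j=1$ there are no nested calls. For $j>1$, a nested call following a round of amplitude $\bar a$ begins with amplitude at most $2\bar a/R$. By induction, its squared amplitudes sum to at most $4\bar a^2/(R^2\eta)$.

Between rounds, all variables in positions 1 and 2 are at most $R$. By (6),

$$w_{j,0}=x_{j,0}\big(x_{j,0}+O(R)\big),\qquad w_{j,1}=x_{j,1}\big(2(1-\eta)x_{j,0}+O(R)\big).$$

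By Lemma 5.2(c), a nested round of amplitude $\tilde a$ changes $w_{j,0}$ by $O(\tilde a^2/R^2)$. The total change is $O(\bar a^2/(R^4\eta))=o(\eta)\bar a^2$. This proves the claim about $x_{j,0}$. Summing the relative changes in Lemma 5.2(c) then proves the claim about $x_{j,1}$, and Lemma 5.2(b) completes (i).

The squared amplitudes of the rounds at level $j$ therefore sum to at most $a^2/(2\eta)$. The nested calls add at most a fraction $4/(R^2\eta)=o(1)$ of this sum, which gives (ii). □

**Theorem 6.2** *For large $R$, Run($d$) can be carried out to its end. It produces a history with at least $(8\eta)^{-d}$ steps and $\sum\alpha_k=O(R^{-6})$. At its end all core variables are at most $T$.*

**Proof:** We check by induction that Lemma 5.2 applies to the next round, say at level $j$. Lemmas 5.2(a) and 6.1(ii) give

$$\|x_I\|_*=O(a_*/\sqrt\eta)=o(R^{d+12}),\qquad \sum\alpha_k=O\big(a_*^2/(\eta n^2)\big)=O(R^{-6}).$$

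*(R1).* In an open call Run($i$), the value of $x_{i,0}$ between rounds never exceeds its initial value. That value is $a_*$ for $i=d$, and at most $2x_{i+1,0}/R$ for $i<d$. The loop test gives $a\ge T$.

*(R2).* At $z^0$ all core variables except $x_{d,0}$ lie in the reset range. Every round resets every $x_{i,2}$. Every round at a level $\ge i$ resets $x_{i,1}$, except a charging round at level $i+1$. Such a charging round is immediately followed by a round at level $i$, and each call Run($i-1$) is immediately preceded by one. So at most one such charging round and one such call have affected $x_{i,1}$ since its last reset. It has therefore changed by a factor in $[\frac1{28},28]$.

*(R3).* Unless a call Run($j-1$) has just ended, all $x_{i,0}$ with $i<j$ lie in the reset range. If one has just ended, its last round was a plain round at level $j-1$. That round reset $x_{i,0}$ for $i<j-1$ and left $T/2\le x_{j-1,0}<T$. In this case $a\ge R^2T/2$, so (R3) holds.

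By Lemma 6.1(i) every call ends. The last round is a plain round at level $d$, which gives the final bound on the core.

A call Run($j$) that begins with amplitude $a\ge(4R)^jT$ makes at least $1/(8\eta)$ passes with amplitude at least $a/2$. If $j>1$, each of them calls Run($j-1$) with amplitude at least $a/(4R)$. By induction on $j$, the call has at least $(8\eta)^{-j}$ rounds. □

We can now prove the main result.

**Theorem 6.3** *Let $\tau\ge10$, $\beta\ge1$ and $\delta>0$. For infinitely many $n$ there is an LO problem with $n$ variables, real data, and an optimal pair with $\|(x^*,s^*)\|_\infty\le1$, on which Algorithm SR-IIPM with longest steps behaves as follows when started at $(e,0,e)$ with $\epsilon\le n/5$.*

*(i) The initial gap is $n$, and both initial residuals have norm at most $\sqrt n$.*

*(ii) Every iterate after the starting point is strictly feasible.*

*(iii) The gap exceeds $n/5$ throughout the first $n^{2-\delta}$ iterations.*

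**Proof:** Choose $d\ge8$ with $2d/(d+15)>2-\delta$, and let $z^0,\dots,z^K$ be the history of Theorem 6.2. Since $n\asymp R^{d+15}$, for large $R$ we have

$$K\ge\big(R^2/(8\log R)\big)^d>n^{2-\delta}.$$

At $z^K$ the core products are $O(T^2)=o(m)$ and the absorber products are $(1+o(1))\tau m$. Also $s\ge(1-o(1))s^*$. So Lemma 3.2 applies to $z^K$.

On the scaled problem the first iteration ends at $z^K$, with gap at least $5n/24$. By Lemma 3.1 the next iterates are $z^{K-1},\dots,z^0$. These steps together multiply the gap by at least $1-\sum\alpha_k=1-o(1)$. This proves (ii) and (iii). Part (i) follows from $r_b^0=A(e-z^*)$, $r_c^0=e-Jz^*$ and $0\le z^*\le e$. □

For these problems and $\epsilon=1$, the upper bound (3) is $O(n^2\log n)$, so its exponent is optimal for the longest-step rule. All the segments traversed lie in $\mathcal N$. The theorem therefore also holds if each step must keep its whole segment in $\mathcal N$.

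For comparison we record a version of the estimate of Peng and Terlaky [7]. A proof in the present setting is included for completeness.

**Proposition 6.4** *There is a constant $c_0=c_0(\tau)>0$ such that, for large $n$ and any feasible iterate in $\mathcal N$, the step size $c_0\|v^{-3}-v\|^{-4/3}$ is admissible and multiplies $\mu_t$ by at most $1-\Omega(n^{-2/3})$.*

**Proof:** See Appendix. □

Since $\mu_g\le(\tau+1)\mu_t$, using these shorter steps after the first iteration solves the problems of Theorem 6.3 in $O(n^{2/3}\log\frac n\epsilon)$ iterations.

## 7 Conclusions

With the longest admissible step, the exponent 2 in the bound of [10] cannot be improved, even when feasibility is reached at once. On the same problems, shorter steps are faster by a factor of almost $n^{4/3}$. In the slow run, each step repairs a few very small products and continues until others have become very small.

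The result is a worst-case statement. The column scaling of our problems comes from a fixed point theorem, and we do not claim that the trajectory survives rounding errors. We have not decided whether the full bound $n^2\log\frac n\epsilon$ is attained.

## 8 Appendix

### Proof of Lemma 5.1

Put $\rho=1/R$. For one group $(l,\nu)$ write

$$p=(\phi_l+\phi_{l-1})_\nu,\qquad q=(\phi_l-\phi_{l-1})_\nu,\qquad E=X+pq,\qquad D=p+Xq .$$

Its coordinates are $x=U(X\pm p)$ and $s=U(1\pm q)$, with products $U^2(E\pm D)$. Let $\Delta$ denote the primed value minus the unprimed one, and put $\lambda=\mu'^2/(U^4(E'^2-D'^2))$. Adding and subtracting the two equations (4) gives the equivalent system

$$\Delta X=-q'\Delta p-p'\Delta q+\alpha(1-\lambda)E', \tag{8}$$

$$2\Delta\phi_{l,\nu}=(1-X')\Delta q-q'\Delta X+\alpha(1+\lambda)D'. \tag{9}$$

These imply

$$\Delta E=\alpha(1-\lambda)E'-\Delta p\,\Delta q,\qquad \Delta D=\alpha(1+\lambda)D'-\Delta X\,\Delta q. \tag{10}$$

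We first bound any solution that stays in the box (7). We have $\|Bx_I/\Lambda\|_*=O(\rho^2)$. Thus $p,q,D=O(\rho)$ and $E,\lambda=O(1)$ in the box. Equations (8) and (9) give

$$[X]=O\big(\rho([\phi_l]+[\phi_{l-1}])+\rho^2\big),\qquad [\phi_l]=O\big(\rho([\phi_l]+[\phi_{l-1}])+\rho^3\big).$$

Use $[\phi_0]\le[\phi_L]+O(\rho^2)$ and take the maximum over $l$. It follows that all $[\phi_l]$ and $[X]$ are $O(\rho^2)$. Summing the first identity in (10) gives $E=1+O(\rho^2)$, and hence $X=1+O(\rho^2)$.

Let $Z=\|\phi_l\|_*+\|\phi_{l-1}\|_*$. Equation (9) now gives $[\phi_l]=O(\rho Z)$. Since $D=0$ at $z^0$, summing the second identity in (10) and applying the Cauchy–Schwarz inequality gives $D=O(\rho^2Z)$. Thus

$$2\phi_{l,\nu}=D+(1-X)q=O(\rho Z).$$

Consequently $\|\phi_l\|_*=O(\rho)\|\phi_{l-1}\|_*$, and so $\|\phi_l\|_*=O(\rho^{l+1})$. In particular $\Lambda\phi_L=O(\rho)$. All constants are independent of $K$.

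Existence now follows step by step. By these bounds, the unprimed state is within $O(\rho^2)$ of the center of the box. On the box, the right-hand sides of (8) and (9) are $O(\rho^2)$, and they have Lipschitz constant $O(\rho)$ in $(X',\phi_1',\dots,\phi_L')$. They therefore define a contraction of the box into itself. Its fixed point is unique and continuous in the data. □

### Proof of Lemma 5.2

We construct the steps $r=1,2,3$ in turn. The estimates for each step may use those for the preceding steps. On the core, call $t=s-x$ the *input*. By (6) and Lemma 5.1,

$$\Big|t_{i,k}-R-2(1-\eta)x_{i,k-1}-\frac2RP_i\Big|\le1. \tag{11}$$

At the ready point all inputs are $O(a/R^2)$, except that $t_{i,1}=(2+o(1))x_{i,0}$ for $i\ge j$.

**Roles.** In each step we divide the core into *holes*, whose products will be very small at $z'$, *receivers*, whose variables will become large, and *bystanders*.

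- In steps $r=1,2$, the only hole is $(j,r-1)$ and the only receiver is $(j,r)$.
- In step 3 of a plain round, the receiver is $(j,0)$. The holes are all coordinates in position 2 and all coordinates on levels below $j$.
- Step 3 of a charging round is the same, except that $(j-1,0)$ is a receiver and $(j-1,1)$ is a bystander.

Define the cap $\bar x_\nu$ to be $R$ for a hole, $2a$ for a receiver, and $3x_\nu$ for a bystander.

**A fixed point problem.** Consider guesses

$$\xi_\nu\in[0,\bar x_\nu],\quad \gamma_\nu\in[-R^{-3},R^{-3}]\quad(\nu\in I),\qquad \alpha\in[0,R^{-3}],\qquad H\in[\tfrac12,2].$$

Append $(\xi,\alpha)$ to the data of the history. The caps are $O(a_*)$, so Lemma 5.1 applies in all three steps. It gives $\mu'$, the new absorber coordinates, and inputs $t'\ge R-1$ that satisfy (11) with $\xi$ in place of $x$.

Define $x_\nu'>0$, with $s_\nu'=x_\nu'+t_\nu'$, by

$$x_\nu/x_\nu'+s_\nu/s_\nu'=2+\gamma_\nu\qquad\text{for receivers and bystanders}, \tag{12}$$

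$$(x_\nu s_\nu'+x_\nu's_\nu)\,w_\nu'=(1+\gamma_\nu)g\qquad\text{for holes}, \tag{13}$$

where $g>0$ is chosen so that $\sum_{\rm holes}1/w'_\nu=H$. By strict monotonicity, these quantities exist, are unique, and are continuous in the guess.

Form a new guess from $x_I'$ and

$$\gamma_\nu^{\rm new}=\begin{cases}g/w_\nu'^2-\alpha&\text{in (12)},\\ (2-\alpha)w_\nu'^2/g&\text{in (13)},\end{cases}\qquad \alpha^{\rm new}=\frac g{\mu'^2},\qquad H^{\rm new}=\frac m{\mu'}-\sum_{\text{non-holes}}\frac1{w'_\nu},$$

projecting each entry onto its interval. The last sum includes the absorber. Brouwer's theorem gives a fixed point.

If no projection is active there, then $z'\in\mathcal F$, equation (4) holds, and $\mu_h(z')=\mu'$. We show that none is active.

**Three consequences of (12).** Omitting the index, we have

$$x'\ge x/3,\qquad\text{and}\qquad x'\le3x\ \text{ if }\ t\le\tfrac32t', \tag{14}$$

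$$x'\le\frac{x+t/2}{1+\gamma/2}\le x'+t', \tag{15}$$

$$\frac w{w'}=(1+\gamma/2)^2-\chi^2,\qquad \chi=\frac{t-(1+\gamma/2)t'}{x'+s'}. \tag{16}$$

For (14), note that $x'\ge x$ and $t\le\frac32t'$ imply $s/s'\le\frac32$. For (15), use $x'\le s'$. For (16), write the two ratios in (12) as $1+\gamma/2\mp\chi$.

**Receivers.** Every variable that enters the input (11) of a hole or a receiver has cap at most $R$. Indeed, it is a hole, or a bystander whose value is at most $9R^{3/4}$. So holes and receivers have $t'\asymp R$.

The receiver $(j,r)$ has $x\le R$ and $t=2(1-\eta)x_{j,r-1}+O(R)$. By (15),

$$x'_{j,r}=\big(1-\eta+O(R^{-3})\big)x_{j,r-1}. \tag{17}$$

The extra receiver $(j-1,0)$ of a charging round has $x=O(a/R^2)$. It also has $t=(2+o(1))a/R$, by (18) below applied to step 2. Hence $x'_{j-1,0}=(1+o(1))a/R$. All receivers are thus below their caps, and $\xi=x'$ for them.

**Bystanders.** For $(i,0)$ with $i>j$ we have $t,t'=O(a/R)$ and $x\ge a/2$. By (15), $x'=(1+o(1))x$, which is below the cap.

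All entries of $\xi$ not yet treated are $O(a/R^2)$. In steps 1 and 2, (11) therefore gives

$$t'_{i,k}=(2+o(1))\,a/R\qquad\text{for } i\ne j,\text{ except when } i>j \text{ and } k=1. \tag{18}$$

Each remaining bystander has $t'\ge a/R$ and $t\le(1+o(1))t'$, as the following cases show.

- The bystander on level $j$ follows the receiver in the cycle, so $t'=(2+o(1))a$. Its old input is $O(a/R^2)$.
- For $(i,1)$ with $i>j$, both inputs equal $(2+o(1))x_{i,0}$.
- The other bystanders of steps 1 and 2 are covered by (18).
- In step 3 of a charging round, both inputs of $(j-1,1)$ equal $(2+o(1))a/R$.

By (14), every bystander satisfies $x/3\le x'\le3x$ and so respects its cap. Before each step all core variables are at least $R^{-2}$. Hence

$$w'\ge a/(3R^3)\qquad\text{for all receivers and bystanders}. \tag{19}$$

**Holes.** Before the step, every hole has $x\le s$ and $a/R\le s=O(a)$. Since $H\in[\frac12,2]$, every hole has $w'\ge\frac12$, and some hole has $w'\le6d$. The latter has $s'=O(R)$, so (13) gives $g=O(aR)$. The hole on level $j$ has $x\ge a/2$, so (13) also gives $g=\Omega(aR)$.

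For every hole, (13) now implies $(a/R)\,x'^2t'=O(aR)$. Therefore

$$x'=O(R^{1/2}),\qquad s'\asymp R,\qquad w'=O(R^{3/2}),\qquad x'=w'/s'=\Omega(1/R). \tag{20}$$

In particular, the holes are below their caps.

**The remaining projections.** We have $\alpha^{\rm new}\asymp aR/n^2=o(R^{-3})$. By (19), (20) and $a\ge R^{11}$, every $\gamma^{\rm new}_\nu$ is $O(R^{-4})$. Finally, $H^{\rm new}=1-1/\tau+o(1)$. So no projection is active, and $n^{-2}\le\alpha\le\frac14$.

**The midpoint.** At $(z+z')/2$ each product is at least $\frac14\max\{w_\nu,w'_\nu\}$. On the core this is $\Omega(a/R^3)$, by (19) for non-holes and by $w\ge a/R^3$ for holes. Hence $\sum1/w_\nu=1/\tau+o(1)$ at the midpoint, and its harmonic mean is $(\tau+o(1))\mu'$. This proves (5), so the history has been extended.

**The stated properties.** Part (b) follows from the estimates for receivers and bystanders. Part (d) follows from (20), together with (14) for $(j,1)$ in step 3.

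For (c), let $i>j$, $\hat a=x_{i,0}$ and $\kappa=a/(R\hat a)$. Both $(i,0)$ and $(i,1)$ are bystanders with $s'\ge\hat a/2$ and $w'=\Omega(\hat a/R^2)$. Since $\hat a\le n$, both have

$$\gamma=O(aR^5/\hat a^2)=O(\kappa^2).$$

By (15), $x_{i,0}$ changes by $O(a/R)$. By (11), the inputs of both coordinates then change by $O(a/R)$. Thus $\chi=O(\kappa)$ in (16), and both products change by factors $1+O(\kappa^2)$. This proves (c).

The variables $x_{i,0}$ with $i>j$ change by $O(a/R)$, and all other core variables are $O(a)$ before and after each step. This completes (a). □

### Proof of Proposition 6.4

Let $G=\sum v_\nu^2$, $H=\sum v_\nu^{-2}$, $S=\sum v_\nu^{-6}$ and $\sigma=\|v^{-3}-v\|$, with sums over all $n$ coordinates. The target rule gives

$$H\le n,\qquad 5n\le G\le(\tau+1)n,\qquad \kappa:=\mu/\mu_t\in[1,3].$$

Hence $\sigma^2=S+G-2H\ge\max\{S,3n\}$ and $\min v_\nu\ge\sigma^{-1/3}$.

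The scaled directions $v\Delta x/x$ and $v\Delta s/s$ are orthogonal and sum to $v^{-3}-v$. The step $\alpha=c_0\sigma^{-4/3}$ therefore changes each variable by a relative amount of at most $c_0$. Taylor expansion gives

$$G^+=G-\alpha(G-H),\qquad H^+\le H-\alpha(S-H)+O(c_0\alpha\sigma^2).$$

Since $2\Phi(\cdot,\mu_t)=\kappa G+H/\kappa-2n$, for small $c_0$ the proximity falls by $\Omega(\alpha\sigma^2)=\Omega(n^{1/3})$. This proves (2).

If $\mu_g/\mu_h<\tau/2$, the new point lies in $\mathcal N$ because the relative changes are small. Otherwise $H=n\le S$ and $\sigma^2\le S-H+\tau n$. Then $H^+\le(1+O(c_0\tau)\alpha)H$ and $G^+\le(1-\frac45\alpha)G$, so the ratio $\mu_g/\mu_h=GH/n^2$ does not increase.

Finally, replacing $\mu_t$ by $(1-\theta)\mu_t$ with $\theta\le\frac12$ raises the proximity of the new point by $O(n\theta)$. It therefore stays at most $(\tau-1)n/2$ for some $\theta=\Omega(n^{-2/3})$. The new value of $\mu_t$ is thus at most $(1-\theta)\mu_t$. □
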